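# Nearly Optimal On-line Loss Bounds for Depth Two Neural Networks with Constant Fan-in

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the best on-line loss bound for depth two neural networks whose hidden nodes are threshold gates of constant fan-in $d$. The inputs lie in $\{-P,\dots,P\}^N$, the output weights have $L_1$-norm at most $U$, and the output node is logistic or linear. Auer, Kwek, Maass and Warmuth bounded the learner's loss by a constant multiple of the loss of the best network plus $O(U^2\ln(2NP))$. We show that for desired outputs in $[0,1]$ the optimal additive term is

$$\min\{U^2,\,U\sqrt N\}\,\ln(1+P/U^2)\;+\;\min\{U^2,\,(NU^2)^{d/(d+1)},\,(NP)^d\},$$

up to a factor $O(\ln^2(NU))$. For the multiple $1+\epsilon$ the same holds with $U^2/\epsilon$ in place of $U^2$.

The algorithm attaining this bound is not efficient. We also give a randomized polynomial time algorithm which keeps the factor $\ln(2NP)$ but lowers the exponent of $U$ from $2$ to the optimal value $2d/(d+1)$.

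## 1 Introduction

In this paper we ask how much loss an on-line learner must incur beyond that of the best depth two neural network. The networks have $N$ inputs and any number of hidden nodes, each a linear threshold function of at most $d$ inputs. The output node applies a transfer function $\phi$ to a weighted sum of the hidden nodes, with weights of $L_1$-norm at most $U$.

In trial $t$ the learner sees an input $x_t\in\mathbf Z_P^N$, where $\mathbf Z_P=\{-P,\dots,P\}$. It predicts $\hat y_t$, is told $y_t\in[0,1]$, and pays $L(y_t,\hat y_t)$. The logistic function $\phi(z)=1/(1+e^{-z})$ is paired with the entropic loss $y\ln\frac y{\hat y}+(1-y)\ln\frac{1-y}{1-\hat y}$, and the identity with the square loss $(y-\hat y)^2$. The examples are arbitrary.

Auer, Kwek, Maass and Warmuth [AKMW96, Theorem 2] gave algorithms with total loss at most

$$\tfrac43L_{\rm opt}+3d^2U^2\ln(16dNP)\qquad\text{and}\qquad \tfrac32L_{\rm opt}+12d^2U^2\ln(16dNP)$$

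in these two cases, where $L_{\rm opt}$ is the loss of the best network. Their analysis depends essentially on the number of possible hidden nodes. We also use the geometry of the nodes. For fixed $N$ and $P\ge U^2$, the optimal additive term turns out to be

$$U\ln P+U^{2d/(d+1)}$$

up to factors polylogarithmic in $U$. Thus each bit of input precision costs about $U$ rather than $U^2$, whatever the constant fan-in. This cost is added to the cost of the $d$-dimensional geometry and does not multiply it. Our upper and lower bounds cover all $N$ and $P$ and every leading factor between $1$ and $2$. They do not depend on the number of trials.

### 1.1 Related results

The algorithms of [AKMW96] combine exponentiated gradient updates [KW97] with virtual weights [MW95]. Retuning them gives the leading factor $1+\epsilon$ with additive term $O(U^2\ln(2NP)/\epsilon)$. Over $T$ trials this means regret of order $\sqrt T$. Gerchinovitz and Yu [GY14] give optimal rates for $L_1$-balls over arbitrary bounded features. Daniely, Mehalel and Mossel [DMM25] give mistake bounds for threshold networks of unrestricted fan-in in terms of margins.

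The exponent $2d/(d+1)$ is known from problems with fixed inputs or a fixed distribution. It appears in discrepancy theory [Ale90, Mat95], in approximation and metric entropy [Mak96, SX24], and in the capacity of weighted votes [AGHM21].

For fixed $N$ and $U$, one can insert the covers supplied by discrepancy theory into the general results of [RS14, GG15]. This gives square loss regret $O(T^{d/(2d+1)}(\ln 2P)^{(d+1)/(2d+1)})$, without an efficient algorithm. It is the best bound we can extract from earlier work. We replace it by $T^{d/(2d+1)}+T^{1/3}(\ln 2P)^{2/3}$, up to a factor $\ln^2T$. We also determine the dependence on $N$ and $U$, and we attain the optimal exponent in polynomial time. For monotone functions of one variable, an efficient algorithm with regret about $T^{1/3}$ was given in [KKM16].

We borrow several tools.

- Running gradient algorithms under an exponentially weighted mixture follows [GG15].
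- Lemma 6 combines learning a threshold gate through central weight vectors [MT94] with the compression of a mistake-bounded learner to its mistakes [FW95].
- Lemma 8 adapts the reweighting method for spanning trees of low crossing number [CW89].
- The second-order penalty of Section 3.4 comes from [CMS07, HK10].
- Log-concave mixtures were implemented by sampling in [KV02, FKL+18].

### 1.2 Organization of the paper

Section 2 describes the hidden nodes and the main ideas. Section 3 begins with facts common to our algorithms, and Section 3.1 states the results. Sections 3.2 and 3.3 treat the nearly optimal algorithm, Sections 3.4 and 3.5 the polynomial time algorithm, and Section 3.6 the threshold transfer function. Section 4 proves the lower bound.

## 2 The hidden nodes

Throughout, $1\le d\le N$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$. Let $X=\mathbf Z_P^N$ and $K=\binom Nd$. We write $[\cdot]$ for the indicator of a condition.

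For a set $S$ of $d$ coordinates, let $\mathcal H_S$ be the set of functions $x\mapsto[c\cdot(1,x_S)\ge\frac12]$ on $X$, where $c\in\mathbf R^{d+1}$. It contains both constant functions. A *node* is an element of the disjoint union $\mathcal H$ of the $K$ sets $\mathcal H_S$.

Every node has an integer weight vector with entries of absolute value at most $C=(8Pd)^{3d}$ [MT94; AKMW96, Lemma 3]. Moving each entry by less than $1/(2(d+1)P)$ leaves the node unchanged. As in [AKMW96], choose $S$ uniformly and $c$ uniformly from $[-C-\frac12,C+\frac12]^{d+1}$. The resulting distribution $\pi$ on $\mathcal H$ satisfies

$$\pi(h)\ge e^{-b}\ \text{ for all }h,\qquad\text{where } 1\le b=O(\ln(2NP)).$$

In particular $|\mathcal H|\le e^b$.

A set of $m$ inputs divides each $\mathcal H_S$ into *blocks* of nodes that agree on these inputs. By the usual count for hyperplane arrangements, there are at most $K(m+1)^{d+1}$ blocks. Their probabilities under $\pi$ are normalized volumes of polytopes of constant dimension, so they can be computed in polynomial time.

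Dually, a set $R$ of $m$ nodes divides $X$ into at most $\sum_{i\le N}\binom mi\le(m+1)^N$ *cells* on which these nodes are constant. If $R\subseteq\mathcal H_S$, the same count holds with $d$ in place of $N$. Let $r_R(x)$ be the lexicographically first input in the cell of $x$. We call it the *representative* of $x$.

Both our algorithms write the network as a small table of values plus a correction. The table is learned by a mixture, at a logarithmic cost per entry. The correction is cheap to learn because only a small part of the network's weight contributes to it on a typical input.

Separating the cost of precision takes one more step. We first replace the inputs by representatives and the nodes by a short list of *proxies*. The error of this replacement is learned at a cost proportional to $b$. In the remaining problem, $b$ is replaced by $\ln b$ plus terms independent of $P$.

## 3 Algorithms for the on-line model

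We treat both transfer functions together.

- For the logistic function let $\psi=\phi$, $c_\phi=1$ and $\ell(y,z)=L(y,\phi(z))$.
- For the identity let $\psi(z)=\min\{1,\max\{0,z\}\}$, $c_\phi=2$ and $\ell(y,z)=2\int_y^z(\psi(s)-y)\,ds$.

For $y,w\in[0,1]$ the following facts are elementary.

**(P1)** $L(y,\psi(z))\le\ell(y,z)\le L(y,\phi(z))$.

**(P2)** $\partial_z\ell(y,z)=c_\phi(\psi(z)-y)$. Hence $\ell(y,\cdot)$ is convex and $2$-Lipschitz, and $\ell(y,\cdot)-\ell(w,\cdot)$ is affine with slope $c_\phi(w-y)$.

**(P3)** $(y-w)^2\le L(y,w)$, and $e^{-L(y,\cdot)/2}$ is concave on $[0,1]$.

By (P3) and Jensen's inequality, any random $w\in[0,1]$ satisfies

$$L(y,\mathbf Ew)\le-2\ln\mathbf E\,e^{-L(y,w)/2}.\tag{1}$$

Consider an algorithm with finite total loss $L_A$, and let $g_t=c_\phi(\hat y_t-y_t)$. Then $|g_t|\le2$ and $\sum_tg_t^2\le4L_A$. For $0<\epsilon\le1$ and $B\ge0$ it follows that

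$$L_A\le L_{\rm opt}+\frac\epsilon8\sum_tg_t^2+B\quad\text{implies}\quad L_A\le(1+\epsilon)L_{\rm opt}+2B.\tag{2}$$

We write $D(p,q)$ for the relative entropy of probability vectors.

### 3.1 Results

**Definition 1** *For $u\in\mathbf R^{\mathcal H}$ let $f_u=\sum_hu_hh$. For a sequence $\mathcal S$ of examples from $X\times[0,1]$ let*

$$L_{\rm opt}(\mathcal S)=\min_{\|u\|_1\le U}\sum_tL\big(y_t,\phi(f_u(x_t))\big),$$

*and let $L_A(\mathcal S)$ be the total loss of algorithm $A$. For $U\ge2$ and $0<\epsilon\le1$ put $W=U^2/\epsilon$, $\Lambda=\ln(NW)$ and $\Gamma=\Gamma_1+\Gamma_2$, where*

$$\Gamma_1=\min\{W,\sqrt{NW}\}\,\ln(1+P/W),\qquad\Gamma_2=\min\{W,\,(NW)^{d/(d+1)},\,(NP)^d\}.$$

**Theorem 2** *The following hold for the logistic function with the entropic loss, and for the identity with the square loss.*

*(a) There is a deterministic on-line algorithm $A$ such that for all $\mathcal S$*

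$$L_A(\mathcal S)\le(1+\epsilon)L_{\rm opt}(\mathcal S)+O(\Gamma\Lambda^2).$$

*(b) For every on-line algorithm $A$, possibly randomized, there is a sequence $\mathcal S$ with*

$$\mathbf E\,L_A(\mathcal S)\ge(1+\epsilon)L_{\rm opt}(\mathcal S)+\Omega(\Gamma).$$

**Theorem 3** *For both transfer functions and any $0<\delta_0<1$ there is a randomized on-line algorithm $A$ such that for all $\mathcal S$, with probability at least $1-\delta_0$,*

$$L_A(\mathcal S)\le(1+\epsilon)L_{\rm opt}(\mathcal S)+O\Big(\min\{W,\,(NW)^{d/(d+1)}\Lambda^{1/(d+1)}\}\,\ln(2NP)\Big).$$

*For constant $d$, its run time in trial $t$ is polynomial in $N$, $t$, $W$, $\ln P$ and $\ln(1/\delta_0)$.*

The gap $\Lambda^2$ in Theorem 2 does not depend on $P$. The leading factors of [AKMW96] correspond to $\epsilon=\frac13$ and $\epsilon=\frac12$. For these, the additive term of Theorem 3 is never of larger order than theirs.

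The square loss bound of [AKMW96] also allows unbounded $y_t$. Some bound on $y_t$ is needed for our improvement. Without one, a binary search for a single node of weight $U$ forces loss $\Omega(U^2\ln P)$ while $L_{\rm opt}=0$.

To get leading factor one over $T$ trials, let

$$M=(NU^2T)^{d/(2d+1)}+(NU^2T\ln^2 2P)^{1/3}.$$

The constant prediction $\frac12$ has loss at most $T$, so $L_{\rm opt}\le T$. Use this prediction if $M>T$, and otherwise apply Theorem 2(a) with $\epsilon=M/T$. The regret is then $O(M\ln^2(NUT))$.

Our last result concerns the threshold transfer function $[z\ge1]$.

**Corollary 4** *Let $y_t\in\{0,1\}$ and $0<\delta\le1$. Suppose that some $u$ with $\|u\|_1\le U$ satisfies $(2y_t-1)(f_u(x_t)-1)\ge\delta$ in all but $k$ trials. Let $B$ be the additive term of Theorem 2(a) or of Theorem 3 for $W=200U^2/\delta^2$. Then the corresponding algorithm yields a classifier making at most $(4U/\delta)k+9B$ mistakes (with probability $1-\delta_0$ in the second case).*

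Theorem 2(c) of [AKMW96] requires separation $\delta$ for all binary values of the hidden nodes. It states the additive term $O(U\delta^{-2}\ln(2NP))$. Corollary 4 needs the margin only on the examples, and it lowers the exponent of $1/\delta$ to $2d/(d+1)$. It does not improve their stated dependence on $U$.

### 3.2 A nearly optimal algorithm

For a distribution $\mu$ on $\mathcal H$ let $\Delta_\mu(x,x')=\mu\{h:h(x)\ne h(x')\}$.

**Lemma 5** *Let $0<\alpha\le1$.*

*(i) Some set $R$ of $O((N/\alpha)\ln(2/\alpha))$ nodes from the support of $\mu$ satisfies $\Delta_\mu(x,r_R(x))\le\alpha$ for all $x$. If $\mu$ is supported on one $\mathcal H_S$, then $N$ may be replaced by $d$.*

*(ii) If $\mu$ is supported on one $\mathcal H_S$, then a set of inputs with pairwise distances $\Delta_\mu>\alpha$ has $O(\alpha^{-d})$ elements.*

**Proof.** For a family of sets of VC dimension $v$, some $O((v/\alpha)\ln(2/\alpha))$ points of the support meet every member of measure above $\alpha$ [HW87, BEHW89]. The sets $\{h:h(x)\ne h(x')\}$ have at most $(\sum_{i\le N}\binom mi)^2$ traces on $m$ nodes. Their VC dimension is therefore $O(N)$, and within $\mathcal H_S$ it is $O(d)$. This gives (i).

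In a family of VC dimension $d$, at most $e(d+1)(2e/\alpha)^d$ sets have pairwise symmetric differences of measure above $\alpha$ [Hau95]. The sets $\{h\in\mathcal H_S:h(x)=1\}$ have VC dimension at most $d$, because $d+1$ nodes of $\mathcal H_S$ produce fewer than $2^{d+1}$ cells. This gives (ii). □

Next we define the proxies. Given a nonempty set $B\subseteq\mathcal H_S$, pick one weight vector for each of its nodes. By the centerpoint theorem there is a $c\in\mathbf R^{d+1}$ such that every closed halfspace containing $c$ contains at least $|B|/(d+2)$ of these vectors. On every input, the node with weight vector $c$ then agrees with at least $|B|/(d+2)$ nodes of $B$. Fix one such *central node* for each $B$.

For $Z\subseteq X$, let $B_Z(h)$ be the block of $h$. The proxy $h^Z$ is the central node of $B_Z(h)$. The set $\mathcal H^Z$ of all proxies has at most $K(|Z|+1)^{d+1}$ elements.

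**Lemma 6** *For every $\mu$, every $Y\subseteq X$ and every $\alpha>0$, there is a set $Z\subseteq Y$ with $|Z|\le(d+2)b/\alpha$ such that $\mu\{h:h^Z(x)\ne h(x)\}\le\alpha$ for all $x\in Y$.*

**Proof.** Start with $Z=\emptyset$, and add a violating $x\in Y$ as long as one exists. If $h^Z(x)\ne h(x)$, adding $x$ multiplies $|B_Z(h)|$ by at most $1-\frac1{d+2}$. No block grows. So each step decreases $\sum_h\mu(h)\ln|B_Z(h)|$ by at least $\alpha/(d+2)$. This sum always lies in $[0,b]$. □

We will take $Y$ to be a set of representatives. The cost of naming a point of $Z$ is then independent of $P$.

The corrections are learned as follows. Let $\mathcal F=(a_j)$ be a finite family of functions $X\to\{-1,0,1\}$. Let $\mathcal C(\mathcal F,V,\sigma)$ consist of the functions $\sum_jw_ja_j$ such that $\sum_j|w_j|\le V$ and $\sum_j|w_ja_j(x)|\le V\sigma$ for all $x\in X$.

**Lemma 7** *Let $V\sigma\ge\epsilon$. There is an algorithm which in trial $t$ sees $x_t$, outputs $z_t$ and then receives $g_t\in[-2,2]$, such that for all $f\in\mathcal C(\mathcal F,V,\sigma)$*

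$$\sum_tg_t(z_t-f(x_t))\le\frac\epsilon{24}\sum_tg_t^2+\frac{24V^2\sigma}\epsilon\ln(2|\mathcal F|+1).$$

**Proof.** Add to $\mathcal F$ the negated functions and the zero function. Then $f(x)=Vp^*\cdot a(x)$ for some $p^*$ in the convex set $\mathcal P$ of probability vectors with $\sum_jp_j|a_j(x)|\le\sigma$ for all $x$.

Let $\eta=\epsilon/(24V\sigma)$. Let $p_1$ be the relative entropy projection of the uniform vector onto $\mathcal P$. Output $z_t=Vp_t\cdot a(x_t)$. To obtain $p_{t+1}$, multiply $p_{t,j}$ by $e^{-\eta g_ta_j(x_t)}$, normalize, and project onto $\mathcal P$.

Projection does not increase $D(p^*,\cdot)$, and $e^{-s}\le1-s+s^2$ for $|s|\le1$. Therefore

$$D(p^*,p_t)-D(p^*,p_{t+1})\ge\eta g_t(p_t-p^*)\cdot a(x_t)-\eta^2g_t^2\sigma.$$

Sum over $t$, use $D(p^*,p_1)\le\ln(2|\mathcal F|+1)$, and multiply by $V/\eta$. □

**Algorithm $A_{\rm mix}$**

*Parameters:* Let $\alpha=\sqrt{N/W}$ and $\rho=\Lambda(K/W)^{1/(d+1)}$. Assume for now that both are below one. Let $k=O((N/\alpha)\ln(2/\alpha))$ and $k'=O(\rho^{-1}\ln(2/\rho))$ be the two size bounds of Lemma 5(i), for $\alpha$ and $\rho$ respectively. Let $n=K(k'+1)^d$.

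*Initialization:* Create one expert for every choice of the following.

1. A set $R$ of at most $k$ nodes. Write $\bar x=r_R(x)$.
2. A set $Z$ of at most $(d+2)b/\alpha$ values of $r_R$.
3. For each $S$, a set $R_S\subseteq\mathcal H^Z\cap\mathcal H_S$ of at most $k'$ nodes. Write $\bar x^S=r_{R_S}(\bar x)$.
4. A table $\theta$ with one entry $\theta(S,v)$ for each $S$ and each value $v$ of $r_{R_S}$. The entries are multiples of $\sqrt\epsilon/n$ in $[-U,U]$.

Each expert runs three copies of the algorithm of Lemma 7:

| Family | Functions of $x$ | $V$ | $\sigma$ |
|---|---|---|---|
| $\mathcal F_1$ | $h(x)-h^Z(\bar x)$, for $h\in\mathcal H$ | $U$ | $2\alpha$ |
| $\mathcal F_2$ | $h(\bar x)-h(\bar x^S)$, for all $S$ and $h\in\mathcal H^Z\cap\mathcal H_S$ | $U$ | $\rho$ |
| $\mathcal F_3$ | $[\bar x^S=v]$, for all table positions $(S,v)$ | $\sqrt\epsilon$ | $1$ |

Since $\alpha,\rho\ge W^{-1/2}$, we have $V\sigma\ge\epsilon$ in each row.

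*Prediction:* Each expert adds the outputs of its three copies to $\sum_S\theta(S,\bar x_t^S)$, obtaining $z_t$, and predicts $\psi(z_t)$. Algorithm $A_{\rm mix}$ averages these predictions. An expert with past loss $L'$ gets weight proportional to $e^{-L'/2}$.

*Update:* Each expert passes its own value $g_t=c_\phi(\psi(z_t)-y_t)$ to its three copies.

### 3.3 Analysis of algorithm $A_{\rm mix}$

Let $u$ attain $L_{\rm opt}$. Let $\mu(h)=|u_h|/\|u\|_1$, or let $\mu$ be arbitrary if $u=0$. We exhibit a good expert.

Choose $R$ by Lemma 5(i), and choose $Z$ by Lemma 6 with $Y=r_R(X)$. Then for every $x$

$$\mu\{h:h(x)\ne h^Z(\bar x)\}\le2\alpha.$$

For $h'\in\mathcal H^Z$ let $w_{h'}=\sum_{h:\,h^Z=h'}u_h$, so that $\|w\|_1\le U$. Choose $R_S$ by Lemma 5(i) for the distribution proportional to $|w_{h'}|$ on $\mathcal H^Z\cap\mathcal H_S$. If these weights all vanish, take $R_S=\emptyset$.

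Let $\theta^*(S,v)=\sum_{h'\in\mathcal H^Z\cap\mathcal H_S}w_{h'}h'(v)$, and round it toward zero to obtain $\theta$. Then

$$\begin{aligned}f_u(x)-\sum_S\theta(S,\bar x^S)={}&\sum_hu_h\big(h(x)-h^Z(\bar x)\big)\\&+\sum_S\sum_{h'\in\mathcal H^Z\cap\mathcal H_S}w_{h'}\big(h'(\bar x)-h'(\bar x^S)\big)\\&+\sum_S(\theta^*-\theta)(S,\bar x^S).\end{aligned}$$

By our choices, the three lines belong to the classes $\mathcal C$ of the three copies.

By (P1) and (P2), the expert's loss exceeds $L_{\rm opt}$ by at most $\sum_tg_t(z_t-f_u(x_t))$. Lemma 7 and (2) therefore bound its loss by

$$(1+\epsilon)L_{\rm opt}+O\big(W\alpha b+W\rho b'+\ln(2n+1)\big).\tag{3}$$

Here $b'=O(\Lambda+\ln b)$ is a bound on $\ln(2|\mathcal H^Z|+1)$ for all allowed $Z$.

Summing (1) over the trials shows that $A_{\rm mix}$ loses more than this expert by at most twice the logarithm of the number of experts. To count the experts, put $Q=K^{1/(d+1)}W^{d/(d+1)}$. Since $\rho<1$, we have $K\le Q\le W$. Also

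$$N/\alpha=W\alpha=\sqrt{NW},\qquad W\rho=Q\Lambda,\qquad k'=O\big((W/K)^{1/(d+1)}\big),\qquad Kk'\le n=O(Q).$$

The logarithms of the numbers of choices are as follows.

1. For $R$: $O(kb)=O(\sqrt{NW}\,\Lambda b)$.
2. For $Z$: $O((b/\alpha)N\ln(k+2))=O(\sqrt{NW}\,\Lambda b)$.
3. For the sets $R_S$: $O(Kk'b')=O(Qb')$.
4. For $\theta$: at most $n\ln(2n\sqrt W+1)=O(Q\Lambda)$.

Add these to (3), and use $\ln b\le\ln W+b/W$ and $Q\le(NW)^{d/(d+1)}$. The additive term is

$$O\Big(\min\{W,\sqrt{NW}\}\,\Lambda b+\min\{W,(NW)^{d/(d+1)}\}\,\Lambda^2\Big).\tag{4}$$

The remaining parameter ranges need only parts of the algorithm.

- If $\alpha<1\le\rho$, omit choices 3 and 4 and the family $\mathcal F_3$. Let $\mathcal F_2$ consist of the functions $h(\bar x)$ for $h\in\mathcal H^Z$, with $\sigma=1$. This copy costs $O(Wb')=O(W\Lambda+b)$. Since $W\le W\rho=Q\Lambda$, the bound (4) holds again.
- If $\alpha\ge1$, run one copy with $\mathcal F=\mathcal H$, $V=U$ and $\sigma=1$. It costs $O(Wb)$, which is within (4).

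Now $b=O(\ln(1+P/W)+\Lambda)$ and $\sqrt{NW}\le(NW)^{d/(d+1)}$. Hence (4) is $O(\Gamma\Lambda^2)$, except possibly when $\Gamma_2=(NP)^d$.

In that case use only the table and $\mathcal F_3$, with one table position for each of the $n=K(2P+1)^d$ pairs $(S,x_S)$. The unrounded table represents $f_u$ exactly. The cost is $O(n\ln(nW))$, which is $O(\Gamma_2\Lambda)$ because $(NP)^d\le W$. This proves Theorem 2(a). □

### 3.4 A polynomial time algorithm

We now choose the table positions on-line. We also arrange that the mixture over tables is log-concave, so that it can be sampled.

Put $\lambda=1+\ln(64KW)$ and $\rho=(K\lambda/W)^{1/(d+1)}$.

If $\rho\ge1$, run a single expert with one copy of Lemma 7, taking $\mathcal F=\mathcal H$, $V=U$ and $\sigma=1$. Start with weight $\pi(h)/3$ on each of $\pm h$ and weight $1/3$ on zero. No projections are needed, one weight per block and sign suffices, and the additive term is $O(Wb)$. This is essentially the algorithm of [AKMW96], and it proves Theorem 3 in this range. From now on let $\rho<1$.

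**Algorithm $A_{\rm poly}$**

*Parameters:* Let $C_1\ge1$ be a constant such that $C_1\rho^{-d}$ is a valid bound in Lemma 5(ii) for $\alpha=\rho/e$. Set

$$n_0=C_1K\rho^{-d},\qquad\gamma=\frac\epsilon{16K},\qquad\eta=\frac\epsilon{64U\rho},\qquad\kappa=\frac\epsilon{64\rho n_0\lambda}.$$

Since $\rho\ge W^{-1/2}$ and $\rho n_0\ge1$, both $\eta$ and $\kappa$ are at most $1/64$.

*Initialization:* Each $S$ has a list of inputs called *anchors*, initially empty. Each node has a counter $v_0(h)=0$. Write $q_t(h)=\pi(h)e^{\kappa v_t(h)}$, and extend $q_t$ additively to sets of nodes.

*Choice of anchors:* On input $x_t$, look for each $S$ for an anchor $x$ with

$$q_{t-1}\{h\in\mathcal H_S:h(x)\ne h(x_t)\}\le\rho\,q_{t-1}(\mathcal H_S).$$

If there is one, call it $x_t^S$. Otherwise add $x_t$ to the list of $S$ and put $x_t^S=x_t$. For $h\in\mathcal H_S$ let $a_t(h)=h(x_t)-h(x_t^S)$.

*Notation:* Tables $\theta$ and $\xi$ have one real entry for each pair of a set $S$ and one of its current anchors. The vector $p$ ranges over distributions on signed nodes $\pm h$. We set $a_t(\pm h)=\pm a_t(h)$, $v_t(\pm h)=v_t(h)$ and $\tilde\pi(\pm h)=\pi(h)/2$. Define

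$$z_t(\xi,p)=\sum_S\xi(S,x_t^S)+U\,p\cdot a_t,$$

$$F_t(\theta;\xi,p)=\sum_{s\le t}\ell\big(y_s,z_s(\xi,p)\big)+\frac{\|\xi-\theta\|_2^2}{2\gamma}+\frac U\eta D(p,\tilde\pi)+\eta U\,p\cdot v_t,$$

and $\Phi_t(\theta)=\min_{\xi,p}F_t(\theta;\xi,p)$. The function $\Phi_t$ is convex because $F_t$ is jointly convex. It does not depend on table entries created after trial $t$.

*Prediction:* For $w\in[0,1]$, let $\zeta_t(\theta,w)$ be the value of $z_t$ at the minimizer of

$$F_{t-1}(\theta;\xi,p)+\ell(w,z_t(\xi,p)).$$

Let $m_t(w)=\mathbf E\,\psi(\zeta_t(\theta,w))$, where $\theta$ has density proportional to $e^{-\Phi_{t-1}(\theta)/2}$ on the cube of tables with entries in $[-U,U]$. With $\tau_t=1/(8t^2)$, predict a value $\hat y_t\in[0,1]$ such that

$$\big|\hat y_t-2\tau_t-(1-4\tau_t)m_t(\hat y_t)\big|\le\tau_t.\tag{5}$$

*Update:* Let $g_t=c_\phi(\hat y_t-y_t)$ and $v_t(h)=v_{t-1}(h)+g_t^2a_t(h)^2$.

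Condition (5) makes $\hat y_t$ an approximate fixed point of $m_t$. This allows all tables to share one gradient $g_t$, and therefore one set of counters and anchors.

### 3.5 Analysis of algorithm $A_{\rm poly}$

Consider $T$ trials in which (5) holds, and let $G=\sum_tg_t^2$.

**Lemma 8** *Every node satisfies $v_T(h)\le b/\kappa+2\rho G$. The final number $n$ of table entries is at most $n_0(1+2\kappa\rho G)$.*

**Proof.** Fix $S$. By the choice of anchors and the inequality $e^{\kappa g_t^2}\le1+2\kappa g_t^2$,

$$q_t(\mathcal H_S)\le(1+2\kappa\rho g_t^2)\,q_{t-1}(\mathcal H_S).$$

So $q_T(\mathcal H_S)\le e^{2\kappa\rho G}q_0(\mathcal H_S)$. The first claim follows from $q_T(h)\ge e^{\kappa v_T(h)-b}$ and $q_0(\mathcal H_S)\le1$.

Group the trials by the integer part of $\ln(q_{t-1}(\mathcal H_S)/q_0(\mathcal H_S))$. There are at most $1+2\kappa\rho G$ groups. Let $t^*$ be the last trial of a group, and let $\mu$ be $q_{t^*-1}$ normalized on $\mathcal H_S$. Weights never decrease, and within the group their total grows by a factor below $e$. Hence the anchors created for $S$ in this group have pairwise distances $\Delta_\mu>\rho/e$. By Lemma 5(ii) there are at most $C_1\rho^{-d}$ of them. □

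**Lemma 9** *For all $\theta$,*

$$\Phi_t(\theta)\ge\Phi_{t-1}(\theta)+\ell\big(y_t,\zeta_t(\theta,\hat y_t)\big)-\gamma Kg_t^2/2.$$

**Proof.** Let $(\xi',p')$ minimize $H=F_{t-1}+\ell(\hat y_t,z_t)$, and let $\zeta=z_t(\xi',p')$. The function $H$ is the sum of a convex function, the quadratic term and the entropy term. First-order optimality thus gives

$$H(\xi,p)\ge H(\xi',p')+\frac{\|\xi-\xi'\|_2^2}{2\gamma}+\frac U\eta D(p,p').\tag{6}$$

By (P2),

$$\ell(y_t,z)-\ell(\hat y_t,z)=\ell(y_t,\zeta)-\ell(\hat y_t,\zeta)+g_t(z-\zeta).$$

For each signed node $j$ put $s_j=\eta g_ta_t(j)$. Then

$$\begin{aligned}F_t(\theta;\xi,p)\ge{}&F_{t-1}(\theta;\xi',p')+\ell(y_t,\zeta)\\&+\Big(g_t\sum_S(\xi-\xi')(S,x_t^S)+\frac{\|\xi-\xi'\|_2^2}{2\gamma}\Big)\\&+\frac U\eta\Big(D(p,p')+\sum_jp_j(s_j+s_j^2)-p'\cdot s\Big).\end{aligned}$$

The first bracket is at least $-\gamma Kg_t^2/2$. The second is nonnegative, because $e^{-s-s^2}\le1-s$ for $|s|\le\frac12$ gives

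$$D(p,p')+\sum_jp_j(s_j+s_j^2)\ge-\ln\sum_jp_j'e^{-s_j-s_j^2}\ge-\ln(1-p'\cdot s)\ge p'\cdot s.$$

Finally, $F_{t-1}(\theta;\xi',p')\ge\Phi_{t-1}(\theta)$. □

*The loss bound.* Write $m=m_t(\hat y_t)$. Condition (5) implies

$$\hat y_t\ge(1-4\tau_t)m,\qquad1-\hat y_t\ge(1-4\tau_t)(1-m),\qquad|\hat y_t-m|\le3\tau_t.$$

For both losses this gives $L(y_t,\hat y_t)\le L(y_t,m)+8\tau_t$.

Let $\Psi_t=-2\ln\mathbf E\,e^{-\Phi_t(\theta)/2}$ with $\theta$ uniform on the cube. Then $\Psi_0=0$, and adding table entries does not change $\Psi_t$. By Lemma 9, (P1) and (1),

$$\Psi_t-\Psi_{t-1}\ge L(y_t,m)-\gamma Kg_t^2/2.$$

Summing over the trials yields

$$L_A\le\Psi_T+\gamma KG/2+2.\tag{7}$$

To bound $\Psi_T$, let $u$ attain $L_{\rm opt}$. Choose $p$ with $U(p(+h)-p(-h))=u_h$ for all $h$, and let $\xi(S,x)=\sum_{h\in\mathcal H_S}u_hh(x)$. Then $z_t(\xi,p)=f_u(x_t)$ for all $t$, and $D(p,\tilde\pi)\le2b$.

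The table $\xi$ lies in the cube. A uniform $\theta$ is within $\sqrt\gamma$ of $\xi$ in every entry with probability at least $(\sqrt\gamma/(2U))^n$. For such $\theta$ the quadratic term is at most $n/2$. Since $4U^2/\gamma=64KW$, we get

$$\Psi_T\le L_{\rm opt}+2Ub/\eta+\eta U\max_hv_T(h)+n\lambda.$$

Insert this and Lemma 8 into (7). The three coefficients of $G$ are $\gamma K/2$, $2\eta U\rho$ and $2\kappa\rho n_0\lambda$, and each equals $\epsilon/32$. Therefore

$$L_A\le L_{\rm opt}+\frac{3\epsilon}{32}G+128\,W\rho b+n_0\lambda(b+1).$$

We have $n_0\lambda=C_1W\rho$ and $W\rho=(K\lambda)^{1/(d+1)}W^{d/(d+1)}<W$. So (2) gives the loss bound of Theorem 3.

*The run time.* In trial $t$ there are at most $Kt$ table entries. All $a_s$ and $v_s$ in use are constant on the blocks of $\{x_1,\dots,x_t\}$. So the anchors can be found from the block probabilities. Moreover, the minimizing $p$ is proportional to $\tilde\pi$ within each signed block. Both minimizations are therefore convex programs of polynomial size. The ellipsoid method solves them to exponentially small error in polynomial time.

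Inequality (6) holds with any $w$ in place of $\hat y_t$. By the inequalities of Pinsker and Cauchy–Schwarz it implies

$$H(\xi,p)-\min H\ge\frac{(z_t(\xi,p)-\zeta_t(\theta,w))^2}{2(\gamma K+\eta U)}.$$

Thus an approximate minimizer determines $\zeta_t$ accurately. Apply this inequality for $w$ at the minimizer for $w'$, and vice versa. Adding the two and using (P2) gives

$$|\zeta_t(\theta,w)-\zeta_t(\theta,w')|\le2(\gamma K+\eta U)|w-w'|\le U|w-w'|.$$

Hence the function $w-2\tau_t-(1-4\tau_t)m_t(w)$ is $2U$-Lipschitz. It is negative at $0$ and positive at $1$. Estimate it within $\tau_t/4$ on a grid of spacing at most $\tau_t/(8U)$. The grid point with the smallest estimated absolute value satisfies (5).

It remains to estimate $m_t$. A density $e^{-\Phi}$ on a cube, with $\Phi$ convex and Lipschitz, can be sampled within total variation distance $\tau$ in time polynomial in the dimension, the side length, the Lipschitz constant and $1/\tau$, given evaluations of $\Phi$ [AK91]. Shifting $\xi$ along with $\theta$ shows that $\Phi_{t-1}$ is $2t\sqrt K$-Lipschitz.

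By Hoeffding's inequality, polynomially many samples give all the estimates of trial $t$ with failure probability at most $\delta_0/(2t^2)$. A union bound over the trials completes the proof of Theorem 3. □

### 3.6 An algorithm for the threshold transfer function

We prove Corollary 4. Run the algorithm for the logistic function with norm bound $U/\delta$ and $\epsilon=1/200$. Predict $1$ if and only if $\hat y_t\ge\frac12$. After a correct prediction, restore the state from before the trial. For $A_{\rm poly}$, the failure probabilities $\delta_0/(2t^2)$ are indexed by all trials, including the discarded ones.

The algorithm is thus run on the sequence of its $m$ mistakes, and each of them costs entropic loss at least $\ln2$. Compare it with the network $(f_u-1)/(4\delta)$, whose weights have norm at most $U/\delta$. On an example with margin $\delta$, this network loses at most $\ln(1+e^{-1/4})<0.576$. On any other example it loses at most

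$$\ln2+\frac{U+1}{4\delta}\le0.576+0.44\,U/\delta,$$

because $U\ge2$. Hence $m\ln2\le1.005\,(0.576\,m+0.44\,kU/\delta)+B$. This gives $m\le(4U/\delta)k+9B$. □

## 4 The lower bound

We prove Theorem 2(b) by drawing the network and the examples at random. Let $z_0\in\{0,\frac12\}$ satisfy $\phi(z_0)=\frac12$. Let $a^2=c_0\epsilon$, where $c_0\le2^{-15}$ is a sufficiently small constant depending on $d$. Then $a\sqrt W=\sqrt{c_0}\,U$.

The first lemma is a mutual information argument of the usual kind. It shows that each hidden sign costs the learner a constant.

**Lemma 10** *Let $\mathcal D$ be a distribution on $X$. Let $\chi:X\to\mathbf R^n$ satisfy $\|\chi(x)\|_2\le a$ on the support of $\mathcal D$, and $\mathbf E_{\mathcal D}\,\chi\chi^{\top}\succeq\frac{a^2}{4n}I$. Let $\beta$ be uniform in $\{\pm1\}^n$. Then there is a random sequence of examples, with inputs drawn from $\mathcal D$, on which every algorithm satisfies*

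$$\mathbf E\big[L_A-(1+\epsilon)L_\beta\big]=\Omega(n).$$

*Here $L_\beta$ is the total loss of the predictor $\phi(z_0+\beta\cdot\chi(x))$.*

**Proof.** Let $q=\lceil1024/c_0\rceil$. We draw $\lceil n/(16qa^2)\rceil$ examples, independently given $\beta$. Draw $x$ from $\mathcal D$ and let $s=\beta\cdot\chi(x)$. Let $\bar s$ be $s$ clipped to $[-\frac14,\frac14]$, and let $p=\phi(z_0+\bar s)$. The label $y$ is the average of $q$ independent bits of mean $p$.

We have $\mathbf Es^2\le a^2$, $\mathbf Es^4\le3a^4$ and $|s-\bar s|\le s^2$. With $\omega=\phi'(z_0)\ge\frac14$, we also have $|p-\frac12-\omega s|\le2s^2$.

One example carries at most $4q\,\mathbf E(p-\frac12)^2\le4qa^2$ nats of information about $\beta$. So before any trial, the past carries at most $n/4$ nats. Independence of the $\beta_i$ and Pinsker's inequality give

$$\tfrac12\sum_i\mathbf E\big[\mathbf E(\beta_i\mid\text{past})^2\big]\le\sum_iI(\beta_i;\text{past})\le n/4.$$

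Thus the conditional covariance matrix of $\beta$ has expected trace at least $n/2$. The next input is independent of $\beta$ and of the past. Therefore

$$\mathbf E\,\mathrm{Var}(s\mid\text{past},x)\ge a^2/8.$$

Both losses satisfy $\mathbf E_yL(y,w)=\mathbf E_yL(y,p)+L(p,w)$ for fixed $w$. Moreover,

$$\nu:=\mathbf EL(y,p)\le\mathbf E\frac{(y-p)^2}{p(1-p)}=\frac1q.$$

The learner's expected loss in a trial is hence at least

$$\nu+\mathbf E(p-\hat y)^2\ge\nu+\tfrac12\mathbf E(\tfrac12+\omega s-\hat y)^2-4\mathbf Es^4\ge\nu+\frac{a^2}{256}-12a^4.$$

For both losses, $L(p,\phi(z_0+s))\le(s-\bar s)^2$. So the predictor has expected loss at most $\nu+3a^4$. Each trial therefore contributes at least

$$\frac{a^2}{256}-18a^4-\frac\epsilon q\ge\frac{a^2}{512}.$$

The total is at least $n/(8192q)$. □

The next lemma is a dual form of Alexander's lower bound for the discrepancy of halfspaces [Ale90]. We include a proof.

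**Lemma 11** *For every integer $r\ge1$, each function $F:\mathbf Z_r^d\to[-1,1]$ is a linear combination of threshold functions with weights of $L_1$-norm $O(r^{(d+1)/2})$.*

**Proof.** Let $w$ be a real vector indexed by $\mathbf Z_r^d$ with $\sum_xw_x=0$. Let $\Delta=\max_h|\sum_xw_xh(x)|$, where $h$ ranges over threshold functions.

Draw $h(x)=[v\cdot x\ge\tau]$ with $v$ uniform on the unit sphere and $\tau$ uniform in $[-r\sqrt d,r\sqrt d]$. It separates $x$ from $x'$ with probability $c\|x-x'\|_2/r$, where $c>0$ depends only on $d$. Use $\sum_xw_x=0$ and the identity $|z|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-tz^2})t^{-3/2}dt$ to get

$$\Delta^2\ge-\frac c{2r}\sum_{x,x'}w_xw_{x'}\|x-x'\|_2=\frac c{4\sqrt\pi\,r}\int_0^\infty\sum_{x,x'}w_xw_{x'}e^{-t\|x-x'\|_2^2}\;t^{-3/2}\,dt.$$

The inner sum is nonnegative because the Gaussian kernel is positive definite. For $t$ above a constant it is at least $\|w\|_2^2/2$, by diagonal dominance. Thus $\Delta^2=\Omega(\|w\|_2^2/r)$. It follows that

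$$w\cdot F\le(2r+1)^{d/2}\|w\|_2\le V\Delta\qquad\text{with } V=O(r^{(d+1)/2}).$$

By the separation theorem, $F$ is a constant plus a combination of threshold functions of norm at most $V$. The constant has absolute value at most $V+1$, and the function $1$ is a threshold function. □

**Proof of Theorem 2(b).** We give one construction for $\Gamma_2$ and one for $\Gamma_1$. In both, the predictor of Lemma 10 is realized on the examples by a network of norm at most $U$. Its loss is therefore at least $L_{\rm opt}$, and averaging yields a fixed sequence $\mathcal S$.

*The term $\Gamma_2$.* Take $K'=\min\{K,\lfloor W\rfloor\}$ of the sets $S$, and let $r=\min\{P,\lfloor(W/K')^{1/(d+1)}\rfloor\}$. Let $\mathcal D$ be uniform on $\{\pm1,\dots,\pm r\}^N$. For each chosen $S$ and each $v\in\{1,\dots,r\}^S$ put

$$\chi_{S,v}(x)=\frac a{\sqrt{K'}}\prod_{i\in S}\operatorname{sign}(x_i)\,[\,|x_i|=v_i\,].$$

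These $n=K'r^d$ functions are orthogonal under $\mathcal D$. Each has second moment $a^2/n$, and $\|\chi(x)\|_2=a$ on the support.

Apply Lemma 11 to each $S$. It shows that $\beta\cdot\chi$ is realized with norm

$$O\big(a\sqrt{K'r^{d+1}}\big)=O(\sqrt{c_0}\,U).$$

This is at most $U/2$ for small $c_0$, which leaves room for $z_0$. Since $n=\Omega(\Gamma_2)$, Lemma 10 gives the bound $\Omega(\Gamma_2)$.

*The term $\Gamma_1$.* If $P<2W$, then $\Gamma_1\le2\min\{W,\sqrt{NW},P\}\le2\Gamma_2$, and we are done. Otherwise let

$$n=\min\{N,\lfloor W\rfloor\},\qquad k=\lfloor\sqrt{W/n}\rfloor,\qquad j=\lfloor\log_2(P/k)\rfloor.$$

Take $k$ disjoint intervals $I\subseteq\{1,\dots,P\}$, each containing $2^j-1$ integers. For each $I$ and each $i\le n$, draw $\tau_{i,I}$ independently and uniformly from the $2^j$ half-integers adjacent to points of $I$. The network is

$$f(x)=z_0+\frac a{\sqrt n}\sum_{i,I}[x_i\in I]\,\operatorname{sign}(x_i-\tau_{i,I}).$$

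Each summand equals $-[x_i\ge\min I]+2[x_i\ge\tau_{i,I}]-[x_i>\max I]$. So the norm is at most $\frac12+4ak\sqrt n\le\frac12+4\sqrt{c_0}\,U\le U$.

We run one phase for each interval $I$ and each of the $j$ steps of a binary search in $I$. Let $m_i$ be the point queried in this step of the search for $\tau_{i,I}$, and let $\beta_i=\operatorname{sign}(m_i-\tau_{i,I})$. Given the signs and examples of the earlier phases, the $m_i$ are fixed and $\beta$ is uniform.

For $i\le n$, let $x_i$ be $m_i$ or $0$ with equal probability, independently. Set the other coordinates to $0$. With $\chi_i(x)=\frac a{\sqrt n}[x_i\ne0]$, these inputs satisfy $f=z_0+\beta\cdot\chi$ and $\|\chi\|_2\le a$. The covariance matrix of $\chi$ is $\frac{a^2}{4n}$ times the identity.

So Lemma 10 applies to each of the $kj$ phases. Together they give $\Omega(nkj)=\Omega(\Gamma_1)$. □

## 5 Conclusion

For logistic and linear output nodes, we determined the optimal additive term in the on-line loss bound up to a factor $O(\ln^2(NU^2/\epsilon))$. It is the sum of a term for the input precision, which already arises with fan-in one, and a term for the geometry of $d$-dimensional halfspaces.

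The upper bounds also hold for hidden nodes with any monotone transfer function into $[0,1]$, such as the logistic function. The reason is the standard fact that, on a finite domain, such a node is a convex combination of threshold gates.

Two gaps remain. One is the factor $\Lambda^2$. The other concerns run time. For $P\ge W$, Theorem 3 is optimal up to powers of $\Lambda$ when $d=1$ or when $\ln P$ is polynomial in $\Lambda$. For $d\ge2$ and larger $P$, we do not know whether the bound of Theorem 2(a) can be attained in polynomial time.
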